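# On the optimal estimation of a time lag from the eigenvalues of sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 60B20, 60F05, 62C20, 62F12, 62H12

**Keywords:** Eigenvalues of covariance matrices; Lead-lag effect; Minimax rate; Central limit theorem; Polynomial observations

## Abstract

We study two Gaussian processes with independent increments, the second of which partly reproduces the first after a delay $\theta$. The volatilities are unknown, deterministic, and bounded above and below, and that of the leading process has bounded variation. There are $n$ independent paths with $m$ observations each, where $\log m\le n=O(m)$. Only the eigenvalues of $J$ sample covariance matrices are available. These matrices are chosen in advance, and each of their variables is a linear functional of one of the two processes. For $J$ larger than a constant multiple of $\log m/\log n$, we show that the minimax error for $\theta$ has order $m^{-1}\{n\min(m,nJ)\}^{-1/2}$. An explicit estimator attains this order and, if $n=o(m)$, satisfies a central limit theorem centred at $\theta$. In the regime $n\asymp p$, $m\asymp p^{1+a}$ of Robert and Rosenbaum, their error $p^{-1}$ falls to $p^{-2-a}$ with a bounded number of matrices, and to $p^{-2-3a/2}$ with $p^a$ matrices. The latter order cannot be improved even with the complete data.

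## 1. Introduction

A large sample covariance matrix is often summarised by its eigenvalues. Their distribution is described by the theorem of Marcenko and Pastur [12], and the fluctuations of their moments by the central limit theorem of Bai and Silverstein [2]. These results turn spectral moments into estimators. They do not say how accurate an estimator based on eigenvalues can be, or how much is lost with the eigenvectors.

We answer these questions for the lead-lag model of Robert and Rosenbaum [14], in which one log-price follows another with a delay $\theta$. Both prices are recorded $m=p\lfloor p^a\rfloor$ times a day during $n\asymp p$ days. Theorem 3.3 of [14] provides an estimator $\hat\theta_p$, built on a second spectral moment, for which $p(\hat\theta_p-\theta_p)$ is asymptotically Gaussian. The centring $\theta_p$ is only an approximation of $\theta$. The method also needs twice differentiable volatilities, auxiliary estimators computed from the raw data, and a preliminary alignment of the two sampling grids. The data-driven alignment is justified for rational $\theta$.

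We find the best possible order of the error when nothing is available but the eigenvalues of $J$ sample covariance matrices. The matrices are fixed in advance and may have any size. As in [14], each variable involves only one of the two processes. For $\log m\le n=O(m)$ and $J$ larger than a constant multiple of $\log m/\log n$, this order is

$$
r_J=\frac{1}{m\sqrt{n\min(m,nJ)}}. \tag{1.1}
$$

Our estimator requires no alignment and no auxiliary estimator. It works uniformly in $\theta$, and the smoothness assumption is reduced to bounded variation of the leader's volatility. When $n=o(m)$, it is asymptotically Gaussian around $\theta$ itself. The starting point is that the misalignment of the grids, which produces the bias in [14], makes the spectral moments very sensitive to $\theta$.

The matching lower bound covers every choice of the $J$ matrices and every measurable function of their eigenvalues. It rests on an inequality for a Gaussian vector conditioned on a few quadratic polynomials.

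Section 2 computes the spectral moments for an arbitrary position of the grids and gives their fluctuations. Section 3 contains the estimator, its limit theory and the lower bound. All proofs are in Section 4.

## 2. Spectral moments

### 2.1. Assumptions

Let $W$ and $W'$ be independent Brownian motions. For $t\in[0,1]$, set

$$
X_t=\int_\theta^{t+\theta}K_s\,dW_s,\qquad Y_t=\rho\int_0^tK_s\,dW_s+\int_0^tL_s\,dW'_s .
$$

Then $dY_t=\rho\,dX_{t-\theta}+L_t\,dW'_t$ on $[\theta,1]$, and the path of $Y$ before time $\theta$ is independent of $X$. This is the model of [14].

Fix $\bar\theta\in(0,1)$ and $\Lambda\ge1$. We denote by $\mathcal P$ the set of parameters $(\theta,\rho,K,L)$ such that

- $0\le\theta\le\bar\theta$;
- the number $\rho$ and the deterministic Borel functions $K,L$ on $[0,2]$ take values in $[1/\Lambda,\Lambda]$;
- the total variation of $K^2$ is at most $\Lambda$.

Every parameter allowed in [14] belongs to $\mathcal P$ when $\Lambda$ is large enough.

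Define $x,y\in\mathbb R^m$ by

$$
x_i=\sqrt m\,(X_{i/m}-X_{(i-1)/m}),\qquad y_i=\sqrt m\,(Y_{i/m}-Y_{(i-1)/m}).
$$

The complete data are $n$ independent copies $(x^d,y^d)$, $1\le d\le n$, of $(x,y)$. Throughout, $m\to\infty$ and

$$
\log m\le n\le\Lambda m. \tag{2.1}
$$

Relations written with $\lesssim$, $\asymp$ or $O(\cdot)$ hold for large $m$, with constants depending only on $\bar\theta$ and $\Lambda$. All limits are uniform over $\mathcal P$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.2. The covariance matrices

Let $\kappa=m\theta$ be the lag in units of the mesh, and let $f(s)=\rho K_{s/m}^2$. The matrix $C=E[xy^\top]$ has entries

$$
C_{ij}=\int_{(i-1+\kappa,\,i+\kappa]\cap(j-1,\,j]}f(s)\,ds. \tag{2.2}
$$

We group the increments by four, on four shifted grids. Let $N=\lfloor m/4\rfloor$. For $l=0,1,2,3$, define the $N\times m$ matrix $R_l$ by

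$$
(R_ly)_i=\frac12\sum_{j=1}^4y_{4(i-1)+l+j},
$$

where the index of $y$ is reduced modulo $4N$ to $\{1,\dots,4N\}$. We have $R_lR_l^\top=I$, and each $R_lR_{l'}^\top$ is circulant. When $m=4p$, the vector $(R_0x,R_ly)$ is the vector $Z^{(l,p)}$ of [14].

Next we split these vectors into $\nu$ frequency bands, where

$$
1\le\nu\le\max(1,N/n). \tag{2.3}
$$

Partition $\{0,\dots,\lfloor N/2\rfloor\}$ into $\nu$ sets of consecutive integers whose sizes differ by at most one. Let $P_b$ be the orthogonal projection of $\mathbb R^N$ onto the span of the vectors $(\cos(2\pi ij/N))_i$ and $(\sin(2\pi ij/N))_i$, with $j$ in the $b$-th set. The $P_b$ are circulant and mutually orthogonal, and they sum to $I$. Their ranks satisfy $q_b\asymp m/\nu$.

Let $g$ be the even function of period one which equals $u(1-u)$ for $u\in[0,1]$.

**Proposition 2.1.** *Under (2.1) and (2.3), there are numbers $\alpha$ and $\beta\asymp m$, which do not depend on $l$, such that*

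$$
\sum_{b=1}^\nu\|P_bR_0CR_l^\top P_b\|_F^2=\tau_l+O(1),\qquad \tau_l=\alpha-\beta\, g\Big(\frac{\kappa-l}{4}\Big).
$$

For a single band and nearly aligned grids, the term in $g$ corresponds to a bias term in Proposition 3.1 of [14].

### 2.3. The sample covariance matrices

Let $A$ and $B$ be deterministic matrices with $m$ columns and any numbers of rows. We set

$$
S(A,B)=\frac1n\sum_{d=1}^n\begin{pmatrix}Ax^d\\ By^d\end{pmatrix}\begin{pmatrix}Ax^d\\ By^d\end{pmatrix}^{\!\top}.
$$

An estimator is called **$J$-spectral** if it is a measurable function of the eigenvalues of at most $J$ matrices $S(A_j,B_j)$. The pairs $(A_j,B_j)$ may depend on $m$ and $n$, but not on the data. Variables mixing the two processes, such as $x_i+y_{i+k}$, are excluded, since a trace would then return an empirical cross-covariance directly.

Our basic statistic uses the first two moments of three spectra:

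$$
T(A,B)=\frac{n^2}{(n-1)(n+2)}\left\{\frac{\operatorname{Tr}[S(A,B)^2]-\operatorname{Tr}[S(A,0)^2]-\operatorname{Tr}[S(0,B)^2]}{2}-\frac{\operatorname{Tr}S(A,0)\,\operatorname{Tr}S(0,B)}{n}\right\}.
$$

The bias correction is that of Bai and Saranadasa [1]. We put

$$
T_l=\sum_{b=1}^\nu T(P_bR_0,P_bR_l).
$$

The subscripts of $T_l$, $\tau_l$ and of vectors $w\in\mathbb R^4$ are read modulo 4.

**Proposition 2.2.** *We have $E[T(A,B)]=\|ACB^\top\|_F^2$. Assume (2.1) and (2.3). Let $w\in\mathbb R^4$ be deterministic, possibly depending on $m$ and on the parameter, with $|w|\asymp1$. Then*

$$
\sigma^2(w):=\operatorname{Var}\Big[\sum_lw_lT_l\Big]\asymp\frac{m^2}{n^2\nu},
$$

*and $\sigma(w)^{-1}\sum_lw_l(T_l-E[T_l])$ converges in law to $\mathcal N(0,1)$.*

## 3. Estimation of the lead-lag parameter

Two results obtained after [14] concern a single path, with access to the complete data. Hoffmann, Rosenbaum and Yoshida [8] treat semimartingales observed at non-synchronous times, a much wider model than ours, and reach an error essentially of the order of the mesh. Koike [11] shows that $m^{-3/2}$ is the proper order for two Brownian motions with known constant coefficients and a vanishing lag, and constructs efficient estimators in that setting.

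Koike's result suggests the order $m^{-3/2}n^{-1/2}$ for $n$ complete paths. Our purpose is to find how close eigenvalues can come to it. A related constraint, on the number of transmitted bits, is studied in [6] for a correlation and in [15] for a delay. Bounds in terms of bits do not apply here, because eigenvalues are observed as exact real numbers.

### 3.1. Construction of the estimator

Let $M=\lceil2\log m/\log n\rceil$ and suppose that

$$
J\ge30(M+1). \tag{3.1}
$$

We take

$$
\nu=\max\big\{1,\min(\lfloor J/18\rfloor,\lfloor N/n\rfloor)\big\}\asymp\min(J,m/n).
$$

The construction applies two standard devices of signal processing to spectral moments: phase unwrapping over several frequencies, and parabolic interpolation (see [9] for the latter). Ties and undefined expressions are resolved by any fixed rule.

*First step: a rough location.* For $\omega\in(0,1]$, let $D_1,D_2,D_3$ be the $m\times m$ diagonal matrices whose $j$-th entries are $\sqrt{1+\cos\omega j}$, $\sqrt{1+\sin\omega j}$ and $1$. With $(z_1,z_2,z_3)=(1,\mathrm i,-1-\mathrm i)$, define

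$$
\hat\Phi(\omega)=\sum_{h,h'=1}^3\bar z_hz_{h'}\,T(D_h,D_{h'}).
$$

By Proposition 2.2, its expectation is

$$
\Phi(\omega)=\sum_{i,j}e^{\mathrm i\omega(j-i)}C_{ij}^2. \tag{3.2}
$$

Let $\omega_s=m^{-1+s/M}$ and $\kappa_{-1}=0$. For $s=0,\dots,M$, let $\kappa_s$ be the point of $\omega_s^{-1}(\arg\hat\Phi(\omega_s)+2\pi\mathbb Z)$ nearest to $\kappa_{s-1}$.

*Second step: the lag modulo 4.* Let $\varphi(t)=1-\operatorname{dist}(t,4\mathbb Z)$. The map $t\mapsto(\varphi(t),\varphi(t-1))$ is a homeomorphism from $\mathbb R/4\mathbb Z$ onto $\{(u,v):|u|+|v|=1\}$. Let $\tilde\kappa$ be the real number nearest to $\kappa_M$ such that

$$
(\varphi(\tilde\kappa),\varphi(\tilde\kappa-1))=\frac{(T_0-T_2,\;T_1-T_3)}{|T_0-T_2|+|T_1-T_3|}.
$$

*Third step: interpolation.* For $k\in\mathbb Z$, set

$$
\hat\kappa_k=k+\frac{T_{k+1}-T_{k+3}}{2(T_{k+1}-2T_{k+2}+T_{k+3})}.
$$

When $k$ is close to $\kappa$, this formula leaves out the best aligned grid, at which $g$ has its kink. Finally, with $\chi(t)=\min\{1,(3/2-2|t|)_+\}$, we define

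$$
\hat\theta=\frac1m\sum_{k\in\mathbb Z}\chi(\tilde\kappa-k)\,\hat\kappa_k .
$$

The function $\chi$ is Lipschitz and vanishes outside $(-3/4,3/4)$, and its integer translates sum to one.

The first step uses at most $15(M+1)$ spectra, and the other two use $9\nu$ in total. Both numbers are at most $J/2$, so $\hat\theta$ is $J$-spectral. Its computation requires neither $\bar\theta$ nor $\Lambda$.

### 3.2. Asymptotic theory

The first two steps already locate the lag within a vanishing fraction of the mesh.

**Proposition 3.1.** *Under (2.1) and (3.1), $\tilde\kappa-\kappa\to0$ in probability.*

Our first main result is the following.

**Theorem 3.2.** *Assume (2.1) and (3.1). There are deterministic numbers $b_m=O(m^{-2})$ and $s_m\asymp r_J$, depending on the parameter, such that*

$$
\sup_{\mathcal P}\ \sup_{t\in\mathbb R}\left|\,\mathbb P\Big[\frac{\hat\theta-\theta-b_m}{s_m}\le t\Big]-\mathbb P[\mathcal N(0,1)\le t]\right|\longrightarrow0 .
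$$

*In particular $\hat\theta-\theta=O_{\mathbb P}(r_J)$ uniformly over $\mathcal P$. If $n=o(m)$, the statement holds with $b_m=0$.*

The expression of $s_m$ is given in (4.4). In the asymptotic regime of [14], we have $M\le2a+4$ for large $p$, and the theorem reads as follows.

**Corollary 3.3.** *Let $m=p\lfloor p^a\rfloor$ with $a>0$, and let $2p/n\to\gamma\in(0,\infty)$. Then $(\hat\theta-\theta)/s_m$ converges in law to $\mathcal N(0,1)$, uniformly over $\mathcal P$, where $s_m$ has order*

- *$p^{-2-a}$ if $J$ is a fixed integer with $J\ge60a+150$;*
- *$p^{-2-3a/2}$ if $J=\lfloor p^a\rfloor$.*

For comparison, the alignment step of [14] examines the entries of $\lfloor p^a\rfloor$ sample covariance matrices. Theorem 3.2 also applies without oversampling: if $m\asymp n\asymp p$, a bounded number of spectra gives an error $O_{\mathbb P}(p^{-2})$.

Confidence intervals can be built without estimating $s_m$. Divide the days into a fixed number $k\ge2$ of equal groups, each satisfying (2.1), (3.1) and $n=o(m)$. The $k$ resulting estimators are independent and asymptotically Gaussian with mean $\theta$ and a common variance. Their Student statistic therefore converges in law to $t_{k-1}$.

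### 3.3. Optimality

We denote by $\mathbb P_\theta$ the law of the data when $\rho=1$ and $K=L\equiv1$. The lower bound already holds in this submodel, and at every location of the lag.

**Theorem 3.4.** *Assume $n\ge\log m$ and let $J\ge1$. There is an absolute constant $c_0>0$ such that, for every $J$-spectral estimator $\check\theta$ and all $\theta_0,\theta_1\in[0,\bar\theta]$ with $|\theta_1-\theta_0|=2c_0r_J$,*

$$
\max_{i=0,1}\mathbb P_{\theta_i}\big[|\check\theta-\theta_i|\ge c_0r_J\big]\ge\frac14 .
$$

*The same holds for every estimator based on the complete data, with $r_J$ replaced by $m^{-3/2}n^{-1/2}$.*

Under (2.1) and (3.1), $r_J$ is thus the minimax order of the error of $J$-spectral estimators over $\mathcal P$. In this range, eigenvalues reach the accuracy of the complete data, up to a constant, if and only if $J\gtrsim m/n$. We do not identify the best constant, and we claim no matching upper bound when (3.1) fails.

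## 4. Proofs

To obtain uniformity over $\mathcal P$, we argue along an arbitrary sequence of parameters. We often use the bound $E[F^4]\lesssim(E[F^2])^2$, valid for polynomials $F$ of degree at most four in Gaussian variables [10, Chapter 5].

We first note that the covariance matrix $\Sigma$ of $(x,y)$ satisfies

$$
\|\Sigma\|+\|\Sigma^{-1}\|\lesssim1. \tag{4.1}
$$

The bound on $\|\Sigma\|$ holds because the two diagonal blocks of $\Sigma$ are diagonal with bounded entries. For the other bound, the standard deviation of $u^\top x+v^\top y$ is at least $|v|/\Lambda$, because of $W'$. By the triangle inequality it is also at least $|u|/\Lambda-2\Lambda^2|v|$. Hence it is $\gtrsim|u|+|v|$.

### 4.1. Proof of Proposition 2.1

*(i) First step: comparison with a product of a diagonal and a circulant matrix.* Let $C_l=R_0CR_l^\top$, $f_0=f1_{(0,4N]}$ and $I_i=(4i-4+\kappa,4i+\kappa]$. By (2.2),

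$$
(C_l)_{ij}=\frac14\sum_{j'\equiv j\ (\mathrm{mod}\ N)}\ \int_{I_i\cap(4j'-4+l,\,4j'+l]}f_0 .
$$

Write $\kappa-l=4(k+u)$ with $k\in\mathbb Z$ and $u\in[0,1)$. The intersection above has length $4(1-u)$ for $j'=i+k$, has length $4u$ for $j'=i+k+1$, and is empty otherwise.

Let $\Delta$ be the diagonal matrix with entries $\frac14\int_{I_i}f_0$. It does not depend on $l$. Let $\Pi$ be the cyclic shift matrix, with $\Pi_{i,i+1}=1$, and set

$$
C_l^0=\Delta\big((1-u)\Pi^k+u\Pi^{k+1}\big).
$$

The absolute entries in row $i$ of $C_l-C_l^0$ sum to at most the oscillation of $f_0$ on $I_i$. As $f_0$ has bounded variation, $\sum_{i,j}|(C_l-C_l^0)_{ij}|\lesssim1$.

The map $\mathcal B(Z)=\sum_bP_bZP_b$ is an orthogonal projection for the Frobenius product, and it does not increase the operator norm. The entries of $\mathcal B(C_l+C_l^0)$ are therefore bounded, and

$$
\|\mathcal B(C_l)\|_F^2-\|\mathcal B(C_l^0)\|_F^2=\big\langle C_l-C_l^0,\ \mathcal B(C_l+C_l^0)\big\rangle=O(1).
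$$

The sum in the proposition is $\|\mathcal B(C_l)\|_F^2$.

*(ii) Second step: computation in the Fourier basis.* Let $e_0,\dots,e_{N-1}$ be the orthonormal Fourier basis of $\mathbb C^N$, so that $\Pi e_j=e^{\mathrm i\phi_j}e_j$ with $\phi_j=2\pi j/N$. Each $e_j$ lies in the range of one projection $P_{b(j)}$. With $\lambda_j=|P_{b(j)}\Delta e_j|^2$, we get

$$
\|\mathcal B(C_l^0)\|_F^2=\sum_j\lambda_j|1-u+ue^{\mathrm i\phi_j}|^2=\alpha-\beta u(1-u),
$$

where $\alpha=\sum_j\lambda_j$ and $\beta=2\sum_j\lambda_j(1-\cos\phi_j)$. Moreover,

$$
\|\Delta\|\ge\lambda_j^{1/2}\ge e_j^*\Delta e_j=\frac1{4N}\int_\kappa^{4N}f\gtrsim1 .
$$

Since $\|\Delta\|\lesssim1$ and $\sum_j(1-\cos\phi_j)=N$, we obtain $\beta\asymp m$. $\square$

### 4.2. Proof of Proposition 2.2

Let $\psi_d=x^d\otimes y^d$, with mean $\mu$ and covariance matrix $\Gamma$. We have $|\mu|^2=\|C\|_F^2\lesssim m$. For an $m\times m$ matrix $Z$,

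$$
\operatorname{Var}[x^\top Zy]=2\operatorname{Tr}[(\tilde Z\Sigma)^2],\qquad \tilde Z=\frac12\begin{pmatrix}0&Z\\ Z^\top&0\end{pmatrix}.
$$

By (4.1) this is $\asymp\|Z\|_F^2$. Hence $\|\Gamma\|+\|\Gamma^{-1}\|\lesssim1$.

For a symmetric matrix $H$ of order $m^2$, define

$$
U(H)=\frac1{n(n-1)}\sum_{d\ne d'}\psi_d^\top H\psi_{d'} .
$$

The next lemma follows the martingale approach to such statistics, as in Chen and Qin [5].

**Lemma 4.1.** *The variance $v$ of $U(H)$ satisfies*

$$
\frac{\|H\|_F^2}{n^2}\lesssim v\lesssim\frac{\|H\|_F^2}{n^2}+\frac{m\|H\|^2}{n}.
$$

*If $\|H\|=o(\|H\|_F)$, then $v^{-1/2}(U(H)-E[U(H)])$ converges in law to $\mathcal N(0,1)$.*

**Proof.** Put $\bar\psi_d=\psi_d-\mu$, $\Psi_d=\sum_{d'<d}\bar\psi_{d'}$, $h=2\mu/n$ and $\epsilon=2/(n(n-1))$. Then $U(H)-E[U(H)]$ is the sum of the martingale differences

$$
\zeta_d=\bar\psi_d^\top H(h+\epsilon\Psi_d).
$$

Let $G=H\Gamma H$ and $t=\operatorname{Tr}(G\Gamma)\asymp\|H\|_F^2$. The conditional variance of $\zeta_d$ is

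$$
h^\top Gh+2\epsilon\, h^\top G\Psi_d+\epsilon^2\Psi_d^\top G\Psi_d. \tag{4.2}
$$

Taking expectations and summing gives $v=nh^\top Gh+\epsilon t$, which proves the variance bounds. It also gives $h^\top Gh\le v/n$ and $\epsilon^2nt\lesssim v/n$. Thus $E[\zeta_d^2]\lesssim v/n$ and $\sum_dE[\zeta_d^4]\lesssim v^2/n$.

Let $\lambda=\|\Gamma^{1/2}G\Gamma^{1/2}\|\lesssim\|H\|^2$, so that $\lambda=o(t)$. The variance of the second term of (4.2) is at most

$$
4\epsilon^2n\lambda\, h^\top Gh\lesssim(\lambda/t)(v/n)^2 .
$$

The variable $\bar\psi_1^\top G\bar\psi_1$ is a sum of squares of Gaussian polynomials of degree two, so its $L^2$ norm is $O(t)$. Separating the diagonal and off-diagonal terms, which are uncorrelated, we find

$$
\operatorname{Var}[\epsilon^2\Psi_d^\top G\Psi_d]\lesssim\epsilon^4\big(nt^2+n^2\operatorname{Tr}[(G\Gamma)^2]\big)\lesssim\Big(\frac1n+\frac\lambda t\Big)\Big(\frac vn\Big)^2 .
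$$

By Minkowski's inequality, the sum over $d$ of (4.2), divided by $v$, tends to one in $L^2$. The martingale central limit theorem under Lyapunov's condition [7, Chapter 3] concludes the proof. $\square$

**Lemma 4.2.** *Let $A_b,B_b$, $1\le b\le\nu$, have rank at most $q$, with $\sum_bA_b^\top A_b\le2I$ and $\sum_bB_b^\top B_b\le2I$. Let $H=\sum_b(A_b^\top A_b)\otimes(B_b^\top B_b)$. Then*

$$
\sum_bT(A_b,B_b)=\frac{nU(H)+V}{n+2},\qquad\operatorname{Var}[V]\lesssim\frac{\nu q^2}{n}.
$$

**Proof.** Consider first an arbitrary pair $(A,B)$. The first fraction inside the braces defining $T(A,B)$ is the squared Frobenius norm of the off-diagonal block of $S(A,B)$. It equals

$$
\frac1{n^2}\sum_{d,d'}\langle Ax^d,Ax^{d'}\rangle\langle By^d,By^{d'}\rangle .
$$

Isolating the terms $d=d'$ gives the identity, with $V$ equal to the unbiased empirical covariance of $|Ax^d|^2$ and $|By^d|^2$. For this pair,

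$$
E[U(H)]=\|ACB^\top\|_F^2,\qquad E[V]=2\|ACB^\top\|_F^2. \tag{4.3}
$$

After summation over $b$, $V$ is the U-statistic with kernel $F/2$, where

$$
F=\sum_b\xi_b\eta_b,\qquad\xi_b=|A_bx^1|^2-|A_bx^2|^2,\qquad\eta_b=|B_by^1|^2-|B_by^2|^2 .
$$

Hence $\operatorname{Var}[V]\le\operatorname{Var}[F]/n$. We have

$$
|\nabla_{x^1}F|^2=4\Big|\sum_b\eta_bA_b^\top A_bx^1\Big|^2\le8\sum_b\eta_b^2|A_bx^1|^2 .
$$

Since $E[\eta_b^4]\lesssim q^2$ and $E|A_bx^1|^4\lesssim q^2$, the right side has expectation $O(\nu q^2)$. The three other partial gradients obey the same bound. The Gaussian Poincaré inequality and (4.1) give $\operatorname{Var}[F]\lesssim\nu q^2$. $\square$

We now prove the proposition. The formula for $E[T(A,B)]$ follows from (4.3). Define

$$
Q_b=\sum_lw_lR_l^\top P_bR_l,\qquad H=\sum_b(R_0^\top P_bR_0)\otimes Q_b .
$$

By Lemma 4.2, applied for each $l$, the difference between $\sum_lw_lT_l$ and $nU(H)/(n+2)$ has variance $O(m^2/(n^3\nu))$.

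The matrices $R_0^\top P_bR_0$ are mutually orthogonal projections of ranks $q_b$. Therefore

$$
\|H\|\lesssim1,\qquad\|H\|_F^2=\sum_bq_b\|Q_b\|_F^2\asymp\frac m\nu\sum_b\|Q_b\|_F^2 .
$$

Circulant matrices commute, so $Q_bQ_{b'}=0$ for $b\ne b'$. It follows that

$$
\sum_b\|Q_b\|_F^2=\Big\|\sum_lw_lR_l^\top R_l\Big\|_F^2\asymp m .
$$

For the lower bound here, note that the entry $(j,j+3)$ of the last matrix equals $w_l/4$ when $j\equiv l+1 \pmod 4$ and $j+3\le4N$.

Thus $\|H\|_F^2\asymp m^2/\nu\to\infty$. By (2.1) and (2.3), we also have $m/n\lesssim m^2/(n^2\nu)$. Lemma 4.1 shows that $U(H)$ has variance $\asymp m^2/(n^2\nu)$ and is asymptotically Gaussian. The variance of the remainder is smaller by a factor of order $n$, and the proposition follows. $\square$

### 4.3. Proof of Proposition 3.1

Let $k=\lfloor\kappa\rfloor$. By (2.2), $C$ is supported on the diagonals $j-i\in\{k,k+1\}$. Each row $i\le m-\kappa$ has sum at least $\Lambda^{-3}$, so $\|C\|_F^2\gtrsim m$. For $0<\omega\le1$, (3.2) then shows that $|\Phi(\omega)|\gtrsim m$ and that $\Phi(\omega)$ has an argument in $[\omega k,\omega(k+1)]$.

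Lemmas 4.1 and 4.2, applied to a single pair with $q=m$, give

$$
E|\hat\Phi(\omega)-\Phi(\omega)|^2\lesssim m^2/n^2 .
$$

Let $\epsilon=1/(2\sqrt n)$. By Chebyshev's inequality, the angle between $\hat\Phi(\omega_s)$ and $\Phi(\omega_s)$ is at most $\epsilon$ for all $s\le M$, except on an event of probability $O((M+1)/n)$. This probability tends to zero, because $M\le1+2n/\log n$.

Outside this event, the set $\omega_s^{-1}(\arg\hat\Phi(\omega_s)+2\pi\mathbb Z)$ contains a point $\kappa_s^*$ with

$$
|\kappa_s^*-\kappa|\le1+\epsilon/\omega_s .
$$

We have $\omega_0|\kappa_0^*|<\pi$, so $\kappa_0=\kappa_0^*$. Suppose that $\kappa_{s-1}=\kappa_{s-1}^*$. Since $\omega_s/\omega_{s-1}\le\sqrt n$,

$$
\omega_s|\kappa_s^*-\kappa_{s-1}|\le2+\epsilon+\epsilon\sqrt n<\pi,
$$

and so $\kappa_s=\kappa_s^*$. As $\omega_M=1$, we conclude that $|\kappa_M-\kappa|\le3/2$.

For $0\le u\le1/2$, we have $g(u+1/2)-g(u)=1/4-u$. Hence

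$$
(\tau_0-\tau_2,\ \tau_1-\tau_3)=\frac\beta4\big(\varphi(\kappa),\varphi(\kappa-1)\big).
$$

Propositions 2.1 and 2.2 give $(T_l-\tau_l)/\beta\to0$ in probability. The inverse of the homeomorphism of the second step is uniformly continuous, so $\operatorname{dist}(\tilde\kappa-\kappa,4\mathbb Z)\to0$ in probability. When this distance is less than $1/2$ and $|\kappa_M-\kappa|\le3/2$, the point of $\tilde\kappa+4\mathbb Z$ nearest to $\kappa$ is also the one nearest to $\kappa_M$, namely $\tilde\kappa$. $\square$

### 4.4. Proof of Theorem 3.2

Let $\sigma_*=m/(n\sqrt\nu)$, so that $1\lesssim\sigma_*=o(m)$. Propositions 2.1 and 2.2 give $T_l-\tau_l=O_{\mathbb P}(\sigma_*)$.

Take an integer $k$ such that $e=\kappa-k\in[-1,1]$. For $l=k+1,k+2,k+3$, the number $(l-\kappa)/4$ lies in $[0,1]$, and therefore

$$
\tau_l=\alpha-\frac\beta4+\frac\beta{16}(l-2-\kappa)^2 .
$$

This yields

$$
\tau_{k+1}-\tau_{k+3}=\frac{\beta e}4,\qquad\tau_{k+1}-2\tau_{k+2}+\tau_{k+3}=\frac\beta8 .
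$$

Define $w^{(k)}\in\mathbb R^4$ by

$$
\big(w^{(k)}_k,w^{(k)}_{k+1},w^{(k)}_{k+2},w^{(k)}_{k+3}\big)=(0,\ 1-2e,\ 4e,\ -1-2e).
$$

Then $\sum_lw_l^{(k)}\tau_l=0$, and

$$
\hat\kappa_k-\kappa=\frac{\sum_lw_l^{(k)}(T_l-\tau_l)}{2(T_{k+1}-2T_{k+2}+T_{k+3})}=\frac4\beta\sum_lw_l^{(k)}(T_l-\tau_l)+o_{\mathbb P}(\sigma_*/m).
$$

From now on $k=\lfloor\kappa\rfloor$ and $e=\kappa-k$. When $|\tilde\kappa-\kappa|<1/4$, only $\hat\kappa_k$ and $\hat\kappa_{k+1}$ contribute to $\hat\theta$. Set

$$
w=\chi(e)w^{(k)}+\chi(e-1)w^{(k+1)} .
$$

Since $\chi$ is Lipschitz, Proposition 3.1 gives

$$
\hat\theta-\theta=\frac4{m\beta}\sum_lw_l(T_l-\tau_l)+o_{\mathbb P}(\sigma_*/m^2).
$$

The vector $w$ is deterministic and bounded. It stays away from zero, because

$$
w_{k+2}-w_{k+3}=\chi(e)(1+6e)+\chi(e-1)(7-6e)\ge1 .
$$

Proposition 2.2 therefore gives the Gaussian limit, with

$$
s_m=\frac{4\sigma(w)}{m\beta}\asymp\frac1{mn\sqrt\nu}\asymp r_J,\qquad b_m=\frac4{m\beta}\sum_lw_l(E[T_l]-\tau_l)=O(m^{-2}). \tag{4.4}
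$$

The convergence is uniform in $t$ because the limit law is continuous. Finally, $r_J\ge m^{-3/2}n^{-1/2}$, so $|b_m|/s_m\lesssim\sqrt{n/m}$. This proves the last two assertions. $\square$

### 4.5. Proof of Theorem 3.4

In this section, $c$ stands for absolute constants whose values may change. We use three classical facts.

- **Bézout's inequality** [3, Section 11.5]. A system of $D$ real polynomial equations in $D$ unknowns has at most as many solutions with invertible Jacobian as the product of the degrees.
- **Milnor's bound** [13]. A subset of $\mathbb R^D$ defined by polynomial equations of degree at most two has at most $3^D$ connected components.
- **The Brudnyi–Ganzburg inequality** [4]. If $\mathbb B\subset\mathbb R^D$ is a convex body, $E\subset\mathbb B$ has positive measure and $P$ is a polynomial of degree at most $r$, then

$$
\sup_{\mathbb B}|P|\le\Big(\frac{4D\operatorname{vol}\mathbb B}{\operatorname{vol}E}\Big)^r\sup_E|P| .
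$$

We first show that a few quadratic polynomials cannot locate a random point of a ball.

**Lemma 4.3.** *Let $k\ge1$ and $D=7k\lceil\log2k\rceil$. Let $F:\mathbb R^D\to\mathbb R^k$ have polynomial components of degree at most two, and let $Z$ be uniform on the unit ball $\mathbb B$ of $\mathbb R^D$. For every Borel map $h:\mathbb R^k\to\mathbb R^D$ and every $\epsilon>0$,*

$$
\mathbb P\big[|Z-h(F(Z))|\le\epsilon\big]\le(c\epsilon)^3 .
$$

**Proof.** Let $E=\{z\in\mathbb B:|z-h(F(z))|\le\epsilon\}$ and $\delta=\operatorname{vol}E/\operatorname{vol}\mathbb B$. We may assume $\delta>0$. Let $r\le k$ be the maximal rank of the differential $dF$ on $\mathbb R^D$. If $r=0$, then $F$ is constant and $\delta\le\min(1,\epsilon^D)\le\epsilon^3$.

Otherwise, choose $r$ components of $F$ forming a map $G$ whose differential has rank $r$ somewhere. For $I\subset\{1,\dots,D\}$ of size $r$, the minor $G_I=\det(\partial G/\partial z_I)$ is a polynomial of degree at most $r$. Put

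$$
\mathfrak m=\max_I\sup_{\mathbb B}|G_I|>0 .
$$

Chebyshev's bound on the growth of a polynomial, applied on lines through the origin, gives $|G_I|\le6^r\mathfrak m$ on $3\mathbb B$.

*(i) First step: the volume of the image.* We show that

$$
\operatorname{vol}G(\mathbb B)\le c^D\mathfrak m. \tag{4.5}
$$

As in quantitative versions of Sard's theorem [16], we use an $r$-dimensional algebraic set which meets almost every fibre.

Consider the map $\Theta(z,\lambda)=z+dG(z)^\top\lambda$ from $\mathbb R^{D+r}$ to $\mathbb R^D$. Its degree is at most two. By Sard's theorem, it has a regular value $z_0\in\mathbb B$. Then $\Theta^{-1}(z_0)$ is a manifold of dimension $r$. Let $\mathcal V$ be the part of it where $|z|\le3$.

Let $s\in G(\mathbb B)$ be a regular value of $G$. A point $z$ of $G^{-1}(s)$ nearest to $z_0$ satisfies $|z|\le3$. By the Lagrange multiplier rule, $(z,\lambda)\in\mathcal V$ for some $\lambda$. Sard's theorem and the area formula thus give

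$$
\operatorname{vol}G(\mathbb B)\le\int_{\mathcal V}|dG_1\wedge\dots\wedge dG_r|\le6^r\mathfrak m\sum_I\int_{\mathcal V}|dz_I|,
$$

where $G_1,\dots,G_r$ are the components of $G$ and $dz_I=\bigwedge_{i\in I}dz_i$.

A point of $\mathcal V$ at which $z_I=u$ and $dz_I$ does not vanish on the tangent space is a solution with invertible Jacobian of the system $\Theta=z_0$, $z_I=u$. There are at most $2^D$ such points for each $u$. The area formula gives $\int_{\mathcal V}|dz_I|\le2^D6^r$. As there are at most $2^D$ sets $I$, (4.5) follows.

*(ii) Second step: an upper bound on $E$.* Fix a set $I$ attaining $\mathfrak m$, and let $s$ be a regular value of $G$. On the manifold $G^{-1}(s)$ we have $\ker dF=\ker dG$, because $r$ is maximal. Hence $F$ is constant on each of its connected components. By Milnor's bound, $E\cap G^{-1}(s)$ is covered by $3^D$ balls of radius $\epsilon$.

The map $z\mapsto(G(z),z_{I^c})$ has absolute Jacobian $|G_I|$, and each point has at most $2^r$ preimages at which $G_I\ne0$. Let $v_j$ be the volume of the unit ball of $\mathbb R^j$. The area formula and Fubini's theorem give

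$$
\int_E|G_I|\le2^r3^D\,v_{D-r}\,\epsilon^{D-r}\operatorname{vol}G(\mathbb B)\le c^DD^r\,v_D\,\mathfrak m\,\epsilon^{D-r}.
$$

The last inequality uses (4.5) and $v_{j-1}\le jv_j$.

*(iii) Third step: a lower bound on $E$.* By the Brudnyi–Ganzburg inequality, the subset of $\mathbb B$ where $|G_I|<\mathfrak m(\delta/8D)^r$ has volume at most $\delta v_D/2$. Hence

$$
\int_E|G_I|\ge\frac{\delta v_D}2\,\mathfrak m\Big(\frac\delta{8D}\Big)^r .
$$

Comparing with the second step, we get $\delta^{r+1}\le c^DD^{2r}\epsilon^{D-r}$. The choice of $D$ ensures that $k\log D\le cD$ and $D-r\ge6D/7$. Thus $\delta^{r+1}\le(c\epsilon)^{D-r}$. Since $D-r\ge3(r+1)$, the lemma follows when $c\epsilon\le1$. It is trivial otherwise. $\square$

A random embedding transfers this estimate to a Gaussian vector of any dimension.

**Lemma 4.4.** *Let $\eta$ be a standard Gaussian vector in $\mathbb R^q$, and let $F=(F_1,\dots,F_J)$ consist of polynomials of degree at most two. Then, whatever the value of $q$,*

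$$
E\big|E[\eta\mid F(\eta)]\big|^2\le cJ\log2J .
$$

**Proof.** Let $u=u(F(\eta))$ be the unit vector in the direction of $E[\eta\mid F(\eta)]$, or a fixed unit vector if this expectation is zero. Set $t=\langle\eta,u\rangle$. Then $|E[\eta\mid F(\eta)]|=E[t\mid F(\eta)]$. By Jensen's inequality, it suffices to bound $E[t_+^2]$.

Take $k=2J+1$, and $D$ and $Z$ as in Lemma 4.3. Let $\Xi$ be a $q\times D$ matrix of independent standard Gaussian variables, independent of $Z$. We realise $\eta$ as $\Xi e$, with $e=Z/|Z|$. Then

$$
\Xi^\top u=te+\zeta,\qquad\zeta=(I-ee^\top)\Xi^\top u .
$$

Given $(Z,\eta)$, the vector $\zeta$ has law $\mathcal N(0,I-ee^\top)$. So $|\zeta|\le\sqrt{2D}$ with conditional probability at least $1/2$.

Let $\hat Z=|Z|\,\Xi^\top u/|\Xi^\top u|$. If $t>0$, the angle between $\hat Z$ and $Z$ is $\arctan(|\zeta|/t)$, and hence $|\hat Z-Z|\le|\zeta|/t$.

Write $F_j^{(i)}$ for the homogeneous part of degree $i$ of $F_j$. We have

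$$
F_j(\eta)=F_j^{(0)}+\frac{F_j^{(1)}(\Xi Z)}{|Z|}+\frac{F_j^{(2)}(\Xi Z)}{|Z|^2}.
$$

For fixed $\Xi$, the vector $\hat Z$ is thus a Borel function of the $k$ polynomials $|Z|^2$, $F_j^{(1)}(\Xi Z)$ and $F_j^{(2)}(\Xi Z)$. Lemma 4.3, applied conditionally on $\Xi$, gives for every $s>0$

$$
\tfrac12\,\mathbb P[t>s]\le\mathbb P\big[|\hat Z-Z|\le\sqrt{2D}/s\big]\le(c\sqrt D/s)^3 .
$$

Integrating, we obtain $E[t_+^2]\le cD\le cJ\log2J$. $\square$

We now prove the theorem. Fix pairs $(A_j,B_j)$, $1\le j\le J$, and let $Q_j=B_j^\top B_j$. Consider the statistics

$$
\mathcal G=\big((y^d)^\top Q_jy^{d'}\big)_{j\le J,\ d,d'\le n},\qquad\mathcal O=\big((x^d)_{d\le n},\ \mathcal G\big).
$$

The non-zero eigenvalues of $nS(A_j,B_j)$ are those of the Gram matrix of the $n$ vectors $(A_jx^d,B_jy^d)$. All $J$ spectra are therefore functions of $\mathcal O$. Let $\mathbb Q_\kappa$ be the law of $\mathcal O$ under $\mathbb P_{\kappa/m}$.

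*(i) First step: reduction to independent components.* On each interval $[k,k+1]$, $k\in\mathbb N$, formula (2.2) shows that $C$ is an affine function of $\kappa$, with $\|C\|\le1$. Its slope $\dot C$ satisfies $\|\dot C\|\le2$. Moreover,

$$
\Sigma_\kappa=\begin{pmatrix}I&C\\ C^\top&2I\end{pmatrix}\ge\frac{3-\sqrt5}2I\ge\frac14I .
$$

We shift the correlation by means of a shared Gaussian component, a device taken from [6, Section 8]. Fix $\kappa$, and let $h$ be small, with $\kappa$ and $\kappa+h$ in the same interval $[k,k+1]$. The data with lag $\kappa+h$ can be written

$$
(x^d,y^d)=G_d+\tfrac12(\xi_d,\eta_d).
$$

Here $G_d\sim\mathcal N(0,\Sigma_\kappa-I/4)$, and $(\xi_d,\eta_d)$ is a Gaussian pair with standard marginals and cross-covariance $4h\dot C$. All the $G_d$ and all the pairs are independent.

Let $\mathcal L_h$ be the likelihood ratio of $(\xi_d,\eta_d)_{d\le n}$ with respect to $h=0$. Expectations are now taken under $h=0$. For fixed $m$ and $n$, the expression of the Gaussian density gives

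$$
\frac{\mathcal L_h-1}h\longrightarrow\ell=4\sum_d\xi_d^\top\dot C\eta_d\quad\text{in }L^2,\text{ as }h\to0 .
$$

The density of $\mathbb Q_{\kappa+h}$ with respect to $\mathbb Q_\kappa$ is $E[\mathcal L_h\mid\mathcal O]$. Consequently,

$$
d_{TV}(\mathbb Q_{\kappa+h},\mathbb Q_\kappa)\le\frac{|h|}2\,\mathcal I^{1/2}+o(|h|),\qquad\mathcal I=E\big[E[\ell\mid\mathcal O]^2\big]. \tag{4.6}
$$

Conditioning on $(G_d,\xi_d)_{d\le n}$ and $\mathcal G$, rather than on $\mathcal O$, can only increase the last expectation. Under $h=0$, the $\xi_d$ are independent standard vectors, independent of all the $G_d$ and $\eta_d$. With $\bar\eta_d=E[\eta_d\mid G_1,\dots,G_n,\mathcal G]$, we obtain

$$
\mathcal I\le16\sum_dE|\dot C\bar\eta_d|^2\le64\sum_dE|\bar\eta_d|^2. \tag{4.7}
$$

*(ii) Second step: the contribution of one day.* Fix $d$. By Jensen's inequality, we may bound $E|\bar\eta_d|^2$ by conditioning also on the $\eta_{d'}$, $d'\ne d$. The vectors $y^{d'}$, $d'\neq d$, are then fixed, and so is the space

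$$
\mathcal E=\operatorname{span}\{Q_jy^{d'}:\ j\le J,\ d'\ne d\},\qquad\dim\mathcal E\le J(n-1).
$$

The statistic $\mathcal G$ depends on $\eta_d$ only through its projection on $\mathcal E$ and through the $J$ numbers $(y^d)^\top Q_jy^d$.

We condition on that projection as well. Its mean square norm is at most $J(n-1)$. The projection of $\eta_d$ on $\mathcal E^\perp$ remains standard Gaussian, and the $J$ numbers are polynomials of degree at most two in it. Lemma 4.4 yields

$$
E|\bar\eta_d|^2\le J(n-1)+cJ\log2J .
$$

We also have $E|\bar\eta_d|^2\le m$. If $J\le m$, then $\log2J\le2n$, since $n\ge\log m$. In all cases, (4.7) gives

$$
\mathcal I\le c\,n\min(m,nJ).
$$

*(iii) Third step: conclusion.* This bound holds at every $\kappa$, and from both sides at the integers. By (4.6), the map $\kappa\mapsto\mathbb Q_\kappa$ is Lipschitz in total variation, and

$$
d_{TV}(\mathbb Q_{m\theta_0},\mathbb Q_{m\theta_1})\le c\,m|\theta_1-\theta_0|\sqrt{n\min(m,nJ)}=c\,\frac{|\theta_1-\theta_0|}{r_J}.
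$$

Choose $c_0$ so that the right side is at most $1/2$ when $|\theta_1-\theta_0|=2c_0r_J$. The two events $\{|\check\theta-\theta_i|<c_0r_J\}$ are disjoint and determined by $\mathcal O$. The two error probabilities therefore sum to at least $1/2$, which proves the first assertion.

For the complete data, take $\mathcal G=(y^d)_{d\le n}$ and use only the bound $E|\bar\eta_d|^2\le m$. $\square$
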